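# THE SCALE SPACE OF TREESPACE KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted Fréchet means give a method of kernel smoothing for tree-valued responses. Such smooths are examined across a range of bandwidths, a practice that rests, for real responses, on the fact that Gaussian smoothing never creates features. This paper asks what a family of smooths in Billera–Holmes–Vogtmann treespace can look like.

We show that three data trees can produce any picture. Restricted to a subset of the leaves, their weighted mean can uniformly approximate any continuous tree-valued function of location and bandwidth on a compact set. The only requirement, which is necessary, is that the edges of the function fit into three topologies.

We also study the number of topologies needed to represent a smooth. With three leaves and a root, this number never increases with the bandwidth. With $r$ leaves and three data trees, it can be at most $3$ at all small bandwidths and $2^{\Omega(\sqrt r)}$ at a larger one. Finally, we prove that computing the distance from a tree to the locus of weighted means of three trees is NP-hard. This locus is the second principal component proposed for treespace by Nye, Tang, Weyenberg and Yoshida.

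## PREFACE

Chapter 1 contains background. Treespace kernel smoothing and representative sequences are taken from Skwerer (2014), who credits the smoothing method to J. S. Marron.

In Chapter 2, Lem. 2.1 reformulates a theorem of Owen and Provan (2011). Lem. 2.3 collects optimality conditions of a known type, in the form needed here. Lem. 2.6 is the standard representation of a graph by intersecting sets (Marczewski, 1945). Thm. 4.1 adapts a classical heat equation argument.

The main results are Thms. 3.1, 4.3 and 5.1, which to our knowledge are new. Ideas borrowed from other fields are credited in Sec. 1.3.

## CHAPTER 1: INTRODUCTION

### 1.1 Overview

Skwerer (2014, Ch. 5) regressed brain artery trees on age using Fréchet means with Gaussian weights. Each smooth was summarized by a *minimum length representative sequence*: the shortest list of topologies that accounts, in order, for all the fitted trees. For bandwidths $h=0,1,\ldots,6$ the lengths of these lists were
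$$85,\ 7,\ 2,\ 2,\ 1,\ 1,\ 1.$$
No single bandwidth was selected. The smooths were compared with each other, following the scale space approach of Chaudhuri and Marron (1999).

For real responses this approach is supported by a property called *causality*. A Gaussian smooth of $n$ observations crosses a level at most $n-1$ times, and the number of crossings cannot increase with $h$ (Silverman, 1981; Babaud et al., 1986). The numbers above suggest a similar law for topologies. Is there one? More generally, what constraints does a family of treespace smooths obey?

The three main results answer these questions.

1. **Universality (Thm. 3.1).** Let $n\ge3$. A continuous tree-valued function on a compact set of positive weights can be approximated by the weighted mean of $n$ trees, restricted to a subset of the leaves, if and only if its edges fit into $n$ topologies.
2. **Growth with bandwidth (Thm. 4.3).** There are three trees with $O(k^2)$ leaves whose smooth is represented by three topologies for every $h\le1/3$, but needs at least $2^k$ topologies for $h=1$.
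3. **Hardness (Thm. 5.1).** It is NP-hard to decide whether a given edge occurs in the smooth of three trees over the range of the data. It is also NP-hard to compute the distance to the locus of their weighted means.

Causality does hold for three leaves and a root (Thm. 4.1). So the order of operations matters when a few landmarks are of interest. Reducing the data to three landmarks and then smoothing obeys the classical law. Smoothing and then reducing can give any picture.

The results share one mechanism, developed in Ch. 2. An edge that is absent from the mean can still keep incompatible edges out of it. It loses this ability once it is itself incompatible with an edge that is present. Edges of widely separated lengths therefore act as switches, and the switches can be wired together.

### 1.2 Phylogenetic trees and BHV treespaces

Trees have leaves $0,1,\ldots,r$, and $0$ is the root. Pendant lengths are averaged separately in a Fréchet mean, so we omit them. An *edge* is identified with the set of leaves below it, a subset of $\{1,\ldots,r\}$ with between $2$ and $r-1$ elements. Two edges are *compatible* if they are nested or disjoint. A *topology* is a set of pairwise compatible edges, and its subsets are its *contractions*.

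A tree $T$ is a topology $E_T$ with positive lengths $|e|_T$. We put $|e|_T=0$ for $e\notin E_T$, and write
$$\|S\|_T^2=\sum_{e\in S}|e|_T^2,\qquad \|T\|=\|E_T\|_T.$$
The *star tree* has no edges. The treespace $\mathcal T_r$ of Billera, Holmes and Vogtmann (2001) has one Euclidean orthant for each topology, and carries the path metric $d$. We use the following part of the description of its geodesics.

**Theorem 1.1** (Owen and Provan, 2011). *Let $A$ be the set of edges of $X$ incompatible with some edge of $T$. Let $B$ be the set of edges of $T$ incompatible with some edge of $X$. There are partitions $A_1,\ldots,A_k$ of $A$ and $B_1,\ldots,B_k$ of $B$ into nonempty sets such that*

- *(P1) $A_i$ is compatible with $B_j$ for $i>j$;*
- *(P2) $\|A_l\|_X/\|B_l\|_T$ is nondecreasing in $l$;*

*and*
$$d(X,T)^2=\sum_{l=1}^k\big(\|A_l\|_X+\|B_l\|_T\big)^2+\sum_{e\notin A\cup B}\big(|e|_X-|e|_T\big)^2 .$$

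Let $T^1,\ldots,T^n$ be data trees, and let $w$ be a vector of nonnegative weights with sum $1$. The *weighted Fréchet mean* $\bar T(w)$ is the minimizer of
$$F(X)=\sum_i w_i\,d(X,T^i)^2 .$$
It exists, is unique, and depends continuously on $w$ (Sturm, 2003).

Given design points $x_1,\ldots,x_n\in\mathbb R$, the *smooth* with bandwidth $h$ is
$$\bar T(x,h)=\bar T(w(x,h)),\qquad w_i(x,h)\propto\exp\big(-(x-x_i)^2/2h^2\big).$$

**Definition 1.2.** $N(h)$ is the least number of intervals into which $\mathbb R$ can be partitioned so that, on each interval, all the trees $\bar T(x,h)$ are contractions of one topology.

This is the length of a minimum length representative sequence for the whole curve. Skwerer evaluates the smooth only at the design points, and Rem. 4.4 treats that version.

For $3\le m\le r$, the *restriction* $X|_m\in\mathcal T_m$ is the subtree of $X$ spanned by the leaves $0,\ldots,m$. An edge $s$ has length in $X|_m$ equal to the sum of $|e|_X$ over all $e$ with $e\cap\{1,\ldots,m\}=s$.

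### 1.3 Other work on weighted means

The closest earlier work is that of Nye et al. (2017). They study the locus of $\bar T(w)$ as $w$ varies, and show that for three trees it is generically a surface locally. They give an algorithm for projecting onto it and assess the algorithm by simulation. One motive for using this locus is that convex hulls of three trees can have arbitrarily high dimension (Lin et al., 2017). Our results concern its global complexity. We know of no earlier superpolynomial lower bound on the number of orthants needed to cover it, and no earlier hardness result for projection onto it.

Optimality conditions for the mean are given by Miller et al. (2015), Skwerer et al. (2018) and Barden and Le (2018). Anaya et al. (2020) derive inequalities on the data that force an edge into or out of the mean. Ch. 2 gives conditional inequalities of this kind, which can be applied one after another. It is also known that reasonable consensus methods cannot be stable under adding taxa (Bryant et al., 2017). Thm. 3.1 describes exactly how much freedom the additional taxa give to the weighted Fréchet mean.

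Several ideas come from optimization and complexity theory. Exponentially long solution paths are known for parametric minimum cuts (Carstensen, 1983), support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). Circuits were simulated using geometrically scaled capacities by Goldschlager et al. (1982). Our simplest switches follow the rule that defines the lexicographically first maximal independent set (Cook, 1985). Obtaining NP-hardness by asking whether something ever happens along a long path is an idea used by Disser and Skutella (2019).

## CHAPTER 2: SWITCHING PROPERTIES OF WEIGHTED FRÉCHET MEANS

### 2.1 Introduction

This chapter gives rules for deciding whether an edge is in the mean without computing the mean. Sec. 2.2 writes the distance as a minimum. Sec. 2.3 derives optimality conditions from that formula, and Sec. 2.4 turns them into switching rules. Sec. 2.5 shows that any wiring can be realized by trees.

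### 2.2 Schedules

Let $X,T,A,B$ be as in Thm. 1.1. A *schedule* is a function $\rho:A\cup B\to(0,\infty)$ such that $\rho_e\ge\rho_f$ whenever $e\in A$ and $f\in B$ are incompatible. Its *cost* is
$$\Phi(\rho)=\sum_{e\in A}\rho_e|e|_X^2+\sum_{f\in B}|f|_T^2/\rho_f .$$

**Lemma 2.1.**
$$d(X,T)^2=\|X\|^2+\|T\|^2-2\sum_e|e|_X|e|_T+\min_\rho\Phi(\rho).$$

*Proof.* A schedule defines a path from $X$ to $T$ on the time interval $[0,1]$. Each $e\in A$ shrinks linearly and vanishes at time $1/(1+\rho_e)$. Each $f\in B$ appears at time $1/(1+\rho_f)$ and grows linearly until time $1$. All other lengths are interpolated linearly. Incompatible edges never coexist, so this is a path in treespace. Its energy is
$$\sum_{e\in A}(1+\rho_e)|e|_X^2+\sum_{f\in B}(1+1/\rho_f)|f|_T^2+\sum_{e\notin A\cup B}(|e|_X-|e|_T)^2,$$
which is at least $d(X,T)^2$.

Now put $\rho=\|B_l\|_T/\|A_l\|_X$ on $A_l\cup B_l$. This is a schedule by (P1) and (P2), and it gives equality by Thm. 1.1. ∎

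### 2.3 Optimality conditions

Fix positive weights $w$ and put $X=\bar T(w)$. Define the *pull* of an edge by $p_e=\sum_iw_i|e|_{T^i}$. In all our constructions each data edge belongs to just one data tree. We assume this from now on, and call the index of that tree the *color* of the edge.

For a set $D$ of data edges write
$$\|D\|_p^2=\sum_{e\in D}p_e^2,\qquad [D]=\sum_{i=1}^n\|D\cap E_{T^i}\|_p .$$
Then $\|D\|_p\le[D]\le\sum_{e\in D}p_e$ and $[D\cup D']\le[D]+[D']$. If $D$ has a single color, then $[D]=\|D\|_p$.

**Definition 2.2.** The *neighbors* of an edge are the data edges incompatible with it. An edge is *present* if it belongs to $X$. A data edge is *covered* if it is incompatible with a present edge.

For each $i$, fix an optimal schedule $\rho^i$ for the pair $X,T^i$. The *load* of a covered edge $f$ of color $i$ is $\lambda_f=w_i\rho^i_f$. For a present edge $e$ put $\lambda^i_e=w_i\rho^i_e$, or $\lambda_e^i=0$ if $e$ has no neighbor of color $i$.

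A covered edge is never present. If $f$ has color $i$ and is a neighbor of a present edge $e$, then $\lambda_f\le\lambda^i_e$.

**Lemma 2.3.**

(a) *Every present edge satisfies $p_e=(1+\sum_i\lambda_e^i)|e|_X$. In particular it is a data edge, and $|e|_X\le p_e$.*

(b) *Let $B$ be a nonempty set of covered edges of one color, and let $S$ be the set of their present neighbors. Then $\|B\|_p<\|S\|_p$.*

(c) *Let $S$ be a set of present edges. Let $B$ be the set of edges $f$ of color $i$ that have a neighbor $e\in S$ with $\lambda_f=\lambda^i_e$. Then $\sum_{e\in S}(\lambda_e^i|e|_X)^2\le\|B\|_p^2$.*

(d) *Let $S$ be a compatible set of data edges, none of them present or covered. Let $U$ be the set of their neighbors that are not covered. Then $\|S\|_p\le[U]$.*

*Proof.* By Lem. 2.1, for every tree $X'$,
$$F(X')=\|X'\|^2-2\sum_ep_e|e|_{X'}+\sum_iw_i\min\Phi^i+\text{const},\tag{2.1}$$
where $\Phi^i$ is the cost of a schedule for the pair $X',T^i$.

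(a) Keep the topology and the schedules of $X$, and vary its lengths. This gives a quadratic upper bound for $F$ that equals $F$ at $X$. The quadratic is therefore stationary at $X$, which is the stated equation. This argument also applies when data trees share edges.

(b) Let $i$ be the color of $B$. Replace $\rho^i$ by $\rho^i+t(\rho^i)^2$ on $B\cup S$, with $t>0$. The result is a schedule, because all present neighbors of $B$ are moved by the same increasing map. The derivative of its cost at $t=0$ must be nonnegative, so
$$\sum_{e\in S}(\rho_e^i|e|_X)^2-\|B\|_{T^i}^2\ge0 .$$
Multiply by $w_i^2$, and use $\lambda_e^i|e|_X<p_e$ from (a).

(c) Replace $\rho^i$ by $\rho^i-t(\rho^i)^2$ on $B$ and on those edges of $S$ where it is defined. A tight constraint involving an edge of $S$ has its other edge in $B$, so for small $t>0$ the result is a schedule. Nonnegativity of the derivative of its cost gives the claim.

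(d) Assume $S$ is nonempty. Form a tree $X_t$ by adding each $e\in S$ to $X$ with length $tp_e$. Put $U_i=U\cap E_{T^i}$. Extend $\rho^i$ to a schedule for $X_t,T^i$ by giving all newly involved edges the value
$$R=R_0+\frac{\|U_i\|_{T^i}}{t\|S\|_p},$$
where $R_0>0$ exceeds the old values. The constraints hold because no edge of $U_i$ has a present neighbor. The cost increases by at most
$$Rt^2\|S\|_p^2+\|U_i\|_{T^i}^2/R\le2t\|S\|_p\|U_i\|_{T^i}+O(t^2).$$
By (2.1),
$$0\le F(X_t)-F(X)\le2t\|S\|_p\big([U]-\|S\|_p\big)+O(t^2).$$
Let $t$ tend to $0$. ∎

The next lemma says that neighbors with bounded load can shrink an edge but cannot exclude it.

**Lemma 2.4.** *Let $S$ be a compatible set of data edges, none of them covered. Let $D$ be a set of data edges, and let $M\ge0$. Suppose that every neighbor of an edge of $S$ either lies in $D$ or is covered with load at most $M$. Then*
$$\|S\|_p\le(1+nM)\|S\|_X+[D].$$

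*Proof.* Let $S_1$ be the present part of $S$, and $S_0$ the rest. Let $D_1$ be the covered part of $D$, and $D_0$ the rest. Lem. 2.3(d) gives $\|S_0\|_p\le[D_0]$.

By Lem. 2.3(a), the vector $(p_e)_{e\in S_1}$ is the sum of $(|e|_X)_{e\in S_1}$ and the $n$ vectors $(\lambda_e^i|e|_X)_{e\in S_1}$. In the $i$th of these, the coordinates with $\lambda_e^i\le M$ have norm at most $M\|S\|_X$. Apply Lem. 2.3(c) to the other coordinates. The resulting set $B$ consists of covered edges with load greater than $M$, so it lies in $D_1\cap E_{T^i}$. Hence
$$\|S_1\|_p\le(1+nM)\|S\|_X+[D_1].$$

Finally, $\|S\|_p$ is the norm of $(\|S_0\|_p,\|S_1\|_p)$. The vector $([D_0],[D_1])$ is a sum of $n$ vectors with norms $\|D\cap E_{T^i}\|_p$. The triangle inequality in $\mathbb R^2$ completes the proof. ∎

### 2.4 Switches

Call a data edge $e$ *$M$-on* if $|e|_X\ge p_e/M$. Call it *$M$-off* if it is covered with load at most $M$. Both properties persist when $M$ is increased.

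**Lemma 2.5** (Switching Lemma). *Let $M\ge1$ and $0<\delta<1$, and put $M'=(n+1)M/\delta$. Let $v$ be a data edge.*

(a) *If $v$ is $M$-on, then its neighbors are $M$-off.*

(b) *Suppose that every neighbor of $v$ outside a set $D$ is $M$-off, and that $[D]\le(1-\delta)p_v$. Then $v$ is $M'$-on.*

(c) *Let $H$ be a set of neighbors of $v$, all of one color, with $p_v\le(1-\delta)\|H\|_p$. Suppose that every neighbor of an edge of $H$, other than $v$, is $M$-off. Then $v$ is $M'$-off.*

(d) *Suppose that $v$ is $M$-on, and that its neighbor $f$ is its only neighbor of that color. Then $f$ is $(Mp_f/p_v)$-off.*

*Proof.* (a) A neighbor $f$ of color $i$ has $\lambda_f\le\lambda_v^i<p_v/|v|_X\le M$.

(b) All present neighbors of $v$ lie in $D$. If $v$ were covered, Lem. 2.3(b) would give $p_v<[D]$. So $v$ is not covered, and Lem. 2.4 gives $(1+nM)|v|_X\ge\delta p_v$.

(c) If $v$ were present, Lem. 2.3(b) would give $\|H\|_p<p_v$. So $v$ is absent, and no edge of $H$ is covered. Lem. 2.4 with $D=\{v\}$ gives $(1+nM)\|H\|_X\ge\delta\|H\|_p$. Some edge of $H$ is therefore $M'$-on, and (a) applies.

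(d) Let $i$ be the color of $f$. Lem. 2.3(c) with $S=\{v\}$ gives $\lambda_v^i|v|_X\le p_f$. Hence $\lambda_f\le\lambda_v^i\le Mp_f/p_v$. ∎

### 2.5 Building data from a graph

Graphs have *nodes* and *arcs*, so that the word edge is reserved for trees.

**Lemma 2.6.** *Let $G$ be a graph with $a\ge2$ nodes and $b$ arcs. Its nodes can be represented by distinct edges on $2a+b$ non-root leaves, so that two edges are incompatible exactly when their nodes are joined.*

*Proof.* Take one leaf for each arc and two private leaves for each node. Represent a node by its private leaves together with the leaves of its arcs. No two of these sets are nested, and two of them meet exactly when their nodes are joined. ∎

Thus a graph with a proper $n$-coloring and positive node lengths specifies $n$ data trees. The tree $T^i$ consists of the nodes of color $i$.

## CHAPTER 3: UNIVERSALITY OF WEIGHTED FRÉCHET MEANS

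### 3.1 Introduction

Every edge of a weighted mean comes from a data tree. This chapter shows that, after restriction to a subset of the leaves, there is no other constraint up to uniform approximation. Sec. 3.2 proves this for general weights, and Sec. 3.3 applies it to smoothing.

### 3.2 Approximation theorem

**Theorem 3.1** (Universality Theorem). *Let $n\ge3$ and $m\ge3$. Let $K$ be a compact set of positive weight vectors in $\mathbb R^n$, and let $g:K\to\mathcal T_m$ be continuous. The following are equivalent.*

1. *There are $n$ topologies that together contain every edge of every tree $g(w)$.*
2. *For every $\varepsilon>0$ there are $r\ge m$ and $T^1,\ldots,T^n\in\mathcal T_r$ such that*
$$d\big(\bar T(w)|_m,\ g(w)\big)<\varepsilon\qquad\text{for all }w\in K.$$

*In 2, one can also require that $\bar T(w)|_m$ has only edges of $g(w)$, for every $w\in K$.*

*Proof.* Assume 2. Only finitely many edges occur in the trees $g(w)$, and edge lengths are $1$-Lipschitz functions on treespace. So for small $\varepsilon$, each of these edges occurs in some $\bar T(w)|_m$. By Lem. 2.3(a), it then occurs in some $T^i|_m$. This proves 1.

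Now assume 1. Give each edge $s$ used by $g$ a color $c(s)$, namely the index of a topology containing it. We will build $s$ from many short copies, each turned on and off by its own circuit.

*Step 1: outputs.* Fix $\ell>0$. Put $\phi_s(w)=|s|_{g(w)}/w_{c(s)}$, and choose an integer $J$ with $\phi_s\le J\ell$ on $K$ for all $s$. An *output* is a pair $y=(s,j)$ with $1\le j\le J$. It has color $c(s)$ and length $\ell$. Define disjoint compact sets
$$K_y^+=\{w\in K:\phi_s(w)\ge j\ell\},\qquad K_y^-=\{w\in K:\phi_s(w)\le(j-1)\ell\}.$$

Measure distances between positive weight vectors by Hilbert's metric,
$$d_H(w,z)=\max_{i\ne i'}\log\frac{w_iz_{i'}}{w_{i'}z_i}.$$
Choose $\eta>0$ so that, for every $y$, each point of $K_y^+$ is at distance at least $3\eta$ from each point of $K_y^-$. Choose a finite set $Z_y\subset K_y^-$ such that every point of $K_y^-$ is within $\eta$ of $Z_y$.

Define $\delta$ by $1-2\delta=\exp(-\eta)$. Let $\omega$ be the smallest coordinate of any point of $K$. Take $0<\tau\le\delta\omega$, and put $L_t=\ell\tau^{t-7}$.

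*Step 2: circuits.* Let $y$ be an output of color $c$. Choose two further colors $c'$ and $c''$, so that the three are distinct. The *circuit* of $y$ is the following graph.

| Level | Node | One for each | Color | Length | Joined to |
|---|---|---|---|---|---|
| 1 | $v$ | $z\in Z_y$ and ordered pair $i\ne i'$ | $i$ | $L_1$ | |
| 1 | $a$ | $v$ | $i'$ | $\exp(2\eta)(z_i/z_{i'})L_1$ | $v$ |
| 2 | $v'$ | $v$ | not $i$ | $L_2$ | $v$ |
| 3 | $v''$ | $v$ | not $c$, and not that of $v'$ | $L_3$ | $v'$ |
| 4 | $\beta_z$ | $z\in Z_y$ | $c$ | $L_4$ | all $v''$ belonging to $z$ |
| 5 | $\gamma$ | | $c''$ | $L_5$ | all $\beta_z$ |
| 6 | $\kappa$ | | $c'$ | $L_6$ | $\gamma$ |
| 7 | $y$ | | $c$ | $\ell$ | $\kappa$ |

In addition, join the outputs $(s,j)$ and $(s',j')$ whenever $s$ and $s'$ are incompatible. The resulting coloring is proper.

*Step 3: realization.* Apply Lem. 2.6 to the circuit of each $y$, using a fresh set of leaves $Q_y$ disjoint from $\{0,\ldots,m\}$. Let $\pi_y\in Q_y$ be the leaf of the arc joining $\kappa$ and $y$.

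Write $(s',j')\prec(s,j)$ if $s'\subsetneq s$, or if $s'=s$ and $j'<j$. Replace the set representing $y=(s,j)$ by
$$\hat y=s\cup\{\pi_y\}\cup\bigcup_{y'\prec y}Q_{y'}.$$
For distinct outputs $y=(s,j)$ and $y'=(s',j')$, the sets $\hat y$ and $\hat y'$ are strictly nested if $s$ and $s'$ are nested or equal. They are disjoint if $s$ and $s'$ are disjoint, and they are incompatible otherwise.

Next consider an edge at levels 1–6 of the circuit of $y'$. It is contained in $\hat y$ if $y'\prec y$. Otherwise it is disjoint from $\hat y$, unless $y'=y$ and the edge is $\kappa$, in which case the two are incompatible.

The incompatibilities are therefore exactly those of Step 2. On restriction to the leaves $0,\ldots,m$, the edge $\hat y$ becomes $s$, and the edges at levels 1–6 disappear.

*Step 4: behavior of a circuit.* Let $w\in K$. Each edge at levels 1–6, other than an edge $a$, has exactly one neighbor at the next level. The pull of that neighbor is at most $\tau/\omega\le\delta$ times its own. We place this neighbor in $D$ whenever we use Lem. 2.5(b). Also
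$$\frac{p_v}{p_a}=\exp(-2\eta)\,\frac{w_iz_{i'}}{w_{i'}z_i}.$$
In this step, on and off mean $M$-on and $M$-off for $M=((n+1)/\delta)^4$. This constant suffices because each chain of deductions applies Lem. 2.5(b) or (c) at most four times. Put $\mu=M\tau/\omega$.

Suppose $w\in K_y^-$, and choose $z\in Z_y$ within $\eta$ of $w$. For every $v$ belonging to $z$ we have $p_v\le(1-2\delta)p_a$, so $v$ is off by Lem. 2.5(c). Parts (b) and (a) now apply alternately. Each such $v'$ is on, each $v''$ is off, $\beta_z$ is on, $\gamma$ is off, and $\kappa$ is on. The only neighbor of $\kappa$ with color $c$ is $y$. By Lem. 2.5(d), $y$ is $\mu$-off.

Suppose instead that $w\in K_y^+$. For every $z\in Z_y$, some $v$ belonging to $z$ has $p_a\le(1-2\delta)p_v$. This $v$ is on, by Lem. 2.5(b) with $D=\{a,v'\}$. Then $v'$ is off, $v''$ is on, and $\beta_z$ is off. As all $\beta_z$ are off, $\gamma$ is on. Its only neighbor with color $c'$ is $\kappa$, so $\kappa$ is $\mu$-off.

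*Step 5: lengths.* Let $y=(s,j)$ and $w\in K_y^+$. Then $s$ is an edge of $g(w)$, so $\phi_{s'}(w)=0$ for every $s'$ incompatible with $s$. By Step 4, all outputs joined to $y$ are $\mu$-off, and so is $\kappa$. Hence $y$ is not covered. Lem. 2.4 with $D=\emptyset$ gives
$$|y|_{\bar T(w)}\ge\frac{w_{c(s)}\ell}{1+n\mu}.$$

For given $s$ and $w$, this bound holds for $\lfloor\phi_s(w)/\ell\rfloor$ values of $j$. By Step 4, at most $\lceil\phi_s(w)/\ell\rceil$ copies of $s$ are present. Each has length at most $w_{c(s)}\ell$. Therefore
$$\frac{|s|_{g(w)}-\ell}{1+n\mu}\ \le\ |s|_{\bar T(w)|_m}\ \le\ |s|_{g(w)}+\ell,$$
and the middle term is zero when $|s|_{g(w)}=0$.

Thus $\bar T(w)|_m$ lies in the closed orthant of $g(w)$, where distance is Euclidean. First choose $\ell$ small. Then choose $\tau$ small, which makes $\mu$ small because $M$ does not depend on $\tau$. This proves 2 and the final assertion. ∎

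Three trees are needed. The weighted mean of two trees runs along their geodesic. The length of each edge is then a convex function of $w_1$, and this remains true after restriction.

### 3.3 Application to scale space

**Corollary 3.2.** *Fix $n$ design points, at least three of them distinct. Let $R\subset\mathbb R\times(0,\infty)$ be compact. Let $G:R\to\mathcal T_m$ be continuous, with all its edges contained in the union of $n$ topologies. For every $\varepsilon>0$ there are data trees such that*
$$d\big(\bar T(x,h)|_m,\ G(x,h)\big)<\varepsilon\qquad\text{for all }(x,h)\in R.$$
*For $m=3$, every continuous $G$ qualifies.*

*Proof.* Up to a constant independent of $i$, $\log w_i(x,h)$ equals $-x_i^2/2h^2+x_ix/h^2$. A quadratic is determined by its values at three points, so $w(x,h)$ determines $(x,h)$. Thus $w$ is a homeomorphism from $R$ onto a compact set $K$ of positive weights. Apply Thm. 3.1 to $G\circ w^{-1}$. For the last statement, note that $\mathcal T_3$ has only three possible edges. ∎

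For example, an edge can be absent from the restricted smooth throughout a rectangle in the $(x,h)$ plane, except on isolated islands in its interior. The islands can be placed near any prescribed points.

## CHAPTER 4: REPRESENTATIVE SEQUENCES AND BANDWIDTH

### 4.1 Introduction

Ch. 3 concerns a part of the smooth. Here we count topologies of the entire tree. Sec. 4.2 shows that $N(h)$ is monotone in $\mathcal T_3$. Sec. 4.3 builds a binary counter from three trees. Sec. 4.4 uses it to show that monotonicity fails by a superpolynomial factor in general.

### 4.2 Causality in $\mathcal T_3$

**Theorem 4.1.** *For any data in $\mathcal T_3$, the function $N(h)$ is nonincreasing.*

*Proof.* Let $e_1,e_2,e_3$ be the three possible edges, which are pairwise incompatible. As in Hotz et al. (2013), put $\sigma_j(T)=|e_j|_T-\sum_{l\ne j}|e_l|_T$, and define
$$f_j(x,t)=\sum_i t^{-1/2}\exp\big(-(x-x_i)^2/4t\big)\,\sigma_j(T^i),\qquad t=h^2/2 .$$
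At most one $f_j$ is positive at any point. On the ray of $e_j$, the Fréchet function is a quadratic whose derivative at the origin has the sign of $-f_j$. So $e_j$ is in $\bar T(x,h)$ exactly when $f_j(x,t)>0$. Consequently $N(h)$ is the greatest length of an increasing sequence of points at which the smooth has an edge, with different edges at consecutive points. If the smooth never has an edge, then $N(h)=1$.

Take such a sequence at time $t_2$, and let $0<t_1<t_2$. For a point $y$ of the sequence with edge $e_j$, let $U$ be the component of $\{f_j>0\}$ in the strip $\mathbb R\times[t_1,t_2]$ that contains $(y,t_2)$.

The function $\psi=\exp(-t)f_j$ satisfies $\psi_t=\psi_{xx}-\psi$. It vanishes at infinity and on the relative boundary of $U$, so it attains a positive maximum over $U$. At a maximum with $t>t_1$ we would have $\psi_t\ge0$ and $\psi_{xx}\le0$, which is impossible. Hence $U$ contains a path from $(y,t_2)$ to the line $t=t_1$.

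Paths from consecutive points are disjoint, since they carry different edges. Disjoint paths across a strip preserve order. Their endpoints therefore form a sequence of the same kind and length at time $t_1$. ∎

### 4.3 A binary counter

From now on $n=3$, and the design points are $-1,0,1$. Thus
$$\frac{w_1}{w_2}=\exp\frac{-2x-1}{2h^2},\qquad \frac{w_3}{w_2}=\exp\frac{2x-1}{2h^2}.$$

For a string $b\in\{0,1\}^k$ put
$$u(b)=\frac94+\sum_{i=1}^kb_i4^{-i},\qquad x(b)=\frac{\log u(b)-1}{2},\qquad w(b)=w(x(b),1).$$
Then $9/4\le u(b)<31/12$ and $-0.1<x(b)<0$. At the weights $w(b)$,
$$\Big(\frac{w_2}{w_1}\Big)^2=u(b),\qquad 0.62<\frac{w_1}{w_2}<0.67,\qquad 0.55<\frac{w_3}{w_2}<0.6,\qquad \min_iw_i>\frac15 .\tag{4.1}$$

The *$k$-bit counter* with parameter $\tau\in(0,1)$ is the following graph, where $1\le j\le k$.

| Node | Color | Length | Joined to |
|---|---|---|---|
| $v_j$ | 2 | $\tau^{2j-1}$ | |
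| $\bar v_j$ | 3 | $\tau^{2j}$ | $v_j$ |
| $a_{j,0}$ | 1 | $\frac32\tau^{2j-1}$ | $v_j$ |
| $a_{j,i}$ for $1\le i<j$ | 1 | $2^{-i}\tau^{2j-1}$ | $v_j$ and $\bar v_i$ |
| $a_{j,j}$ | 1 | $\frac34\,2^{-j}\tau^{2j-1}$ | $v_j$ |

The edges $a_{j,i}$ set a threshold for $v_j$ that depends on the earlier bits. The next lemma allows the counter to be part of a larger data set.

**Lemma 4.2.** *Let the counter be an induced subgraph of the incompatibility graph of the data, and let the weights be $w(b)$. Suppose that every neighbor of a counter edge that lies outside the counter is one of the following:*

- *an $M_0$-off edge, where $M_0\ge1$;*
- *one of $q$ designated edges, which have length at most $\tau^{2k+1}$ and are not joined to any $a_{j,i}$.*

*Put $\delta=4^{-k-3}$ and $M=(4/\delta)^{2k}M_0$, and assume $\tau\le\delta/(5(k+q))$. Then $v_j$ is $M$-on if $b_j=1$, and $\bar v_j$ is $M$-on if $b_j=0$.*

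*Proof.* The *later neighbors* of $v_j$ are $\bar v_j$ and any designated neighbors. The later neighbors of $\bar v_j$ are the edges $a_{j',j}$ with $j'>j$ and any designated neighbors. In each case there are at most $k+q$ of them, and each is shorter than the edge in question by a factor of $\tau$ or less. By (4.1), their total pull is at most $\delta$ times the pull of that edge.

We use induction on $j$. Each stage applies Lem. 2.5(b) or (c) at most twice, which accounts for the value of $M$. We suppress the constants in on and off.

For $1\le i<j$ with $b_i=0$, the edge $\bar v_i$ is on, so $a_{j,i}$ is off. Let $H$ consist of the remaining edges $a_{j,i}$, including $a_{j,0}$ and $a_{j,j}$. Apart from $v_j$, every neighbor of an edge of $H$ is off. Indeed, it is either an outside edge that is not designated, or an edge $\bar v_i$ for which $v_i$ is on. By (4.1),
$$\frac{\|H\|_p^2}{p_{v_j}^2}=\frac{\theta}{u(b)},\qquad\text{where}\quad\theta=\frac94+\sum_{i<j}b_i4^{-i}+\frac9{16}4^{-j}.$$

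If $b_j=1$, then $u(b)-\theta\ge\frac7{16}4^{-j}$. If $b_j=0$, then $\theta-u(b)\ge(\frac9{16}-\frac13)4^{-j}$. In both cases the gap exceeds $4^{-k}/5$, while $\theta$ and $u(b)$ are less than $3$. The ratio of the smaller of $\|H\|_p$ and $p_{v_j}$ to the larger is therefore at most
$$\sqrt{1-4^{-k}/15}\le1-4^{-k}/30\le1-2\delta .$$

If $b_j=1$, apply Lem. 2.5(b) with $D$ consisting of $H$ and the later neighbors of $v_j$. It shows that $v_j$ is on. If $b_j=0$, Lem. 2.5(c) shows that $v_j$ is off. Then Lem. 2.5(b), with $D$ the later neighbors of $\bar v_j$, shows that $\bar v_j$ is on. ∎

### 4.4 Failure of causality in $\mathcal T_r$

**Theorem 4.3.** *For every $k\ge1$ there are three trees in $\mathcal T_r$, with $r=O(k^2)$, whose smooth on the design points $-1,0,1$ satisfies*
$$N(h)\le3\quad\text{for all }0<h\le\tfrac13,\qquad\qquad N(1)\ge2^k .$$
*Moreover, the set of weighted means of these trees cannot be covered by fewer than $2^k$ orthants.*

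*Proof.* Start with a $k$-bit counter. Choose $\tau$ small enough that Lem. 4.2 applies with $q=0$, and that the lengths in the counter sum to at most $1/100$. Add five nodes:

- two *keys* $\kappa_1,\kappa_3$, with colors $1,3$ and length $4$;
- three *locks* $\alpha_1,\alpha_2,\alpha_3$, with colors $1,2,3$ and length $1$.

Join $\alpha_i$ to every node whose color is not $i$. The graph has $O(k^2)$ nodes and arcs, so Lem. 2.6 gives three trees with $O(k^2)$ leaves.

*Bandwidth $1$.* Take the weights $w(b)$. The neighbors of $\kappa_1$ are $\alpha_2$ and $\alpha_3$, and those of $\kappa_3$ are $\alpha_1$ and $\alpha_2$. By (4.1),
$$w_2+w_3<\tfrac45\cdot4w_1,\qquad w_1+w_2<\tfrac45\cdot4w_3 .$$
Lem. 2.5(b) with $M=1$ and $\delta=1/5$ shows that both keys are $20$-on. So all three locks are $20$-off, and Lem. 4.2 applies.

If $b$ and $b'$ differ in position $j$, one of $\bar T(w(b))$ and $\bar T(w(b'))$ contains $v_j$, and the other contains $\bar v_j$. These edges are incompatible. No two of these $2^k$ trees are therefore contractions of a common topology. This proves both lower bounds.

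*Bandwidth $h\le1/3$.* For every $x$,
$$w_1w_3=\exp(-1/h^2)\,w_2^2<w_2^2/1000.\tag{4.2}$$
We claim that the mean either is the star tree or contains a lock. Suppose not. Let $O_i$ be the set of data edges, other than locks, whose color is not $i$.

If $\alpha_i$ is covered, its present neighbors lie in $O_i$, and Lem. 2.3(b) gives $w_i<[O_i]$. If $\alpha_i$ is not covered, all present edges have color $i$. There is at least one present edge, so the other two locks are covered. Lem. 2.3(d) then gives $w_i\le[O_i]$. In either case,
$$w_2\le5(w_1+w_3),\qquad w_1\le\frac{w_2}{100}+5w_3,\qquad w_3\le\frac{w_2}{100}+5w_1 .$$
By the first inequality, the larger of $w_1$ and $w_3$ is at least $0.1\,w_2$. By the other two, the smaller is at least $0.018\,w_2$. This contradicts (4.2) and proves the claim.

If $\alpha_i$ is present, the mean is a contraction of $T^i$, and every edge of the other two data trees is covered. Lem. 2.3(b) gives
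$$w_j\|T^j\|<w_i\|T^i\|\qquad\text{for }j\ne i.$$
So at every $x$, the mean is a contraction of any data tree that maximizes $w_i(x,h)\|T^i\|$. Up to a common term, the logarithms of these three quantities are linear functions of $x$. The real line therefore splits into three intervals, each with a fixed maximizing index. Hence $N(h)\le3$. ∎

**Remark 4.4.** The same phenomenon occurs when the smooth is evaluated only at design points. Add a star tree to the data at each of the $2^k$ points $x(b)$.

In (2.1), all nonconstant terms other than $\|X'\|^2$ are positively homogeneous of degree one in $X'$. Adding star trees multiplies these terms by a common positive factor, so it only rescales the mean. We obtain $n=2^k+3$ observations with $O(\log^2n)$ leaves. Their fitted trees need at most $3$ representative topologies for $h\le1/3$, and at least $n-3$ for $h=1$.

## CHAPTER 5: SEARCHING THE LOCUS OF FRÉCHET MEANS

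### 5.1 Introduction

As $x$ varies, the counter displays every $k$-bit string. Attaching a Boolean formula to it gives the hardness results of Sec. 5.2. We write
$$\Pi=\{\bar T(w):w_i\ge0,\ w_1+w_2+w_3=1\}$$
for the locus of weighted means of three trees. Input lengths are rational numbers written in binary.

### 5.2 Hardness theorem

**Theorem 5.1.** *The following problems are NP-hard.*

1. *Given three trees at the design points $-1,0,1$ and an edge $s$, decide whether $s$ occurs in $\bar T(x,1)$ for some $x\in[-1,1]$.*
2. *Given three trees and a further tree $Y$, distinguish the case $d(Y,\Pi)^2\le\|Y\|^2-1$ from the case $d(Y,\Pi)^2\ge\|Y\|^2$.*

*In particular, unless $\mathrm P=\mathrm{NP}$, the distance $d(Y,\Pi)$ cannot be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Take a formula in conjunctive normal form with $k$ variables and $q$ clauses. Build the $k$-bit counter with $\delta=4^{-k-3}$ and $\tau=\delta/(100(k+q))$. The edges $v_j$ and $\bar v_j$ stand for the two literals of variable $j$. Add the following nodes.

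- For each clause, a node of color $1$ and length $\tau^{2k+1}$, joined to its literals.
- A node $s$ of color $2$ and length $\tau^{2k+2}$, joined to all the clause nodes.
- For $i=1,2,3$, a *guard* $\gamma_i$ of color $i$ and length $1$. It is joined to a new node $\gamma_i'$ of color $i+1$ and length $4$, with colors taken modulo $3$.
- For $i=1,2,3$, a node $\zeta_i$ joined only to $\gamma_i$. These three nodes belong to no data tree.

Realize this graph by Lem. 2.6. Let $\Sigma$ be the sum of the squared lengths of the data edges, and put
$$M=(4/\delta)^{2k},\qquad \sigma=\frac{\tau^{2k+2}}{20M},\qquad \Lambda=\frac{\Sigma+1}{2\sigma}.$$
Let $Y$ have the four edges $s,\zeta_1,\zeta_2,\zeta_3$, each of length $\Lambda$. All these numbers have polynomially many bits.

*Satisfiable formulas.* Let $b$ be a satisfying assignment, and put $X=\bar T(w(b))$. Apply Lem. 4.2 with the clause edges as the designated edges. The true literals are $M$-on, so every clause edge is $M$-off. Hence $s$ is not covered, and Lem. 2.4 gives
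$$|s|_X\ge\frac{p_s}{1+3M}\ge\sigma .$$
In particular, $s$ occurs in the smooth at $x(b)\in[-1,1]$.

By (4.1), all ratios of weights are less than $2$. So $p_{\gamma_i}<p_{\gamma_i'}/2$, and each guard is absent by Lem. 2.5(c). Every edge of $X$ is now compatible with every edge of $Y$. Also $\|X\|^2\le\Sigma$ by Lem. 2.3(a). Therefore
$$d(X,Y)^2=\|Y\|^2+\|X\|^2-2\Lambda|s|_X\le\|Y\|^2-1 .$$

*Unsatisfiable formulas.* Let $w$ be any positive weight vector, and put $X=\bar T(w)$.

First suppose that all $w_i\ge1/100$. If $s$ were present, every clause edge would be covered. Each clause edge has larger pull than $s$, because $\tau<1/100$. By Lem. 2.3(b), it must then have a present neighbor other than $s$, and that neighbor is one of its literals. The edges $v_j$ and $\bar v_j$ cannot both be present. The present literals would therefore extend to a satisfying assignment. Hence $s$ is absent.

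For $x\in[-1,1]$, every weight $w_i(x,1)$ is at least $\exp(-2)/3>1/100$. This proves the hardness of problem 1.

Now suppose that some weight is less than $1/100$. Then
$$w_i-4w_{i+1}\ge\tfrac1{30}\qquad\text{for some }i.$$
Otherwise, starting from a weight that is at least $1/3$, the next two in cyclic order would exceed $0.075$ and $0.0104$. For this $i$, Lem. 2.3(b) shows that $\gamma_i$ is not covered. Lem. 2.4 with $D=\{\gamma_i'\}$ and $M=0$ gives $|\gamma_i|_X\ge1/30>|s|_X$.

In both cases, $|s|_X\le\sum_i|\gamma_i|_X$. In any schedule for the pair $X,Y$, a present guard $\gamma_i$ and the edge $\zeta_i$ contribute
$$\rho_{\gamma_i}|\gamma_i|_X^2+\Lambda^2/\rho_{\zeta_i}\ge2\Lambda|\gamma_i|_X,$$
because $\rho_{\gamma_i}\ge\rho_{\zeta_i}$. Lem. 2.1 now gives
$$d(X,Y)^2\ge\|Y\|^2-2\Lambda|s|_X+2\Lambda\sum_i|\gamma_i|_X\ge\|Y\|^2 .$$
By continuity of the mean, this also holds when some weights are zero. This proves the hardness of problem 2.

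Finally, the distances in the two cases differ by at least $1/(2\|Y\|)=1/(4\Lambda)$, and $\log\Lambda$ is polynomial in the size of the formula. ∎

### 5.3 Extensions

These are worst-case results, and the constructions use edge lengths on many scales. They do not show that the patterns found in the brain artery smooths are artifacts. They also do not rule out efficient projection to a fixed accuracy relative to the size of the data trees. They do show that simplification with increasing bandwidth is a property of the data set, which the geometry of treespace does not guarantee.

We do not know whether the exponent $\sqrt r$ in Thm. 4.3 can be improved. It would also be useful to know how large $N(h)$ can be when the ratio of the longest to the shortest data edge is bounded, or when the lengths are randomly perturbed.
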